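# How Many Moments Can a Multichannel Sequential Test Minimize? A Sharp Threshold and the Price of Exceeding It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential detection of a signal that occupies an unknown subset of $K$ independent channels with non-i.i.d. data. Fellouris and Tartakovsky showed that when the normalized local log-likelihood ratios converge $r$-completely, one test asymptotically minimizes the first $r$ moments of the sample size under all hypotheses. We prove that the exact limit of this result is $rm$, where $m$ is the smallest number of channels that the signal may occupy. Their tests remain optimal for every moment of order $q\le rm$. For every $q>rm$ there is a model, satisfying the same assumption, in which no test is asymptotically optimal.

We also quantify the loss when the two error levels are equal. Consider the smallest factor within which one test approaches the optimal $q$th moment under all hypotheses, and take its lower limit as the error level vanishes. Suppose that $q>rm$ and that there are $n$ candidate subsets, all of size $m$, with linearly independent indicator vectors. For non-randomized tests, the supremum of this limit over all models is then exactly $\varphi_{n+1}^{(n+1)(q/(rm)-1)}$, where $\varphi_2=1.618\ldots,\ \varphi_3=1.839\ldots,\ \ldots$ are the generalized golden ratios. Randomization gains at most a factor linear in the exponent. For an arbitrary class of subsets, a Kraft-type inequality describes the losses that can be guaranteed on logarithmic average over the error level.

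## I. Introduction

A detector that monitors many data streams seldom knows where a signal will appear. A radar target may fall in any resolution cell, an outbreak may start in any group of hospitals, and an attack may use any set of network links. One would therefore like a single sequential test that, in each scenario, is as fast as the best test designed for that scenario. Dependent streams can stay uninformative for long periods, so the higher moments of the sample size are of interest along with its mean.

For i.i.d. data such tests exist, exactly in the case of two hypotheses [2] and to a high asymptotic order in the case of finitely many alternatives [3]. For dependent data, Lai [4] proved that Wald's test asymptotically minimizes the first $r$ moments if the normalized log-likelihood ratio (LLR) converges $r$-quickly. This was extended in [5] to a signal in one of $K$ channels. Fellouris and Tartakovsky [1] allowed an arbitrary class of affected subsets. They proved that the generalized and mixture sequential likelihood ratio tests (G-SLRT and M-SLRT) minimize the first $r$ moments under $r$-complete convergence of the local LLRs.

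The recent multihypothesis theory [6] and the survey [7] likewise obtain $r$ moments from convergence of order $r$. Both point out that, without a rate of convergence, a likelihood ratio test may have infinite moments. That observation leaves open whether some other test is optimal. Mei's counterexample for change detection with dependent data [8] also concerns particular procedures. We are not aware of an earlier bound in this theory that rules out all tests.

We determine how far the theorem of [1] can be improved under its own assumption. Let $m_0$ be the smallest size of a candidate subset, and let $q$ be the order of the moment.

1. The G-SLRT and the M-SLRT are optimal for $q\le r|A|$ when the affected subset is $A$, and for $q\le rm_0$ under the null (Theorem 4.1).
2. For every class of subsets and every $q>rm_0$, there is a model in which no test, randomized or not, is asymptotically optimal. At equal error levels the inefficiencies under the different hypotheses obey a Kraft-type inequality, which is sharp on logarithmic average (Theorems 3.1 and 4.2).
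3. The loss that persists at all small, equal error levels can be exponential in the number of hypotheses. For non-randomized tests we find its exact worst-case value when the candidate subsets have a common size and linearly independent indicator vectors (Theorems 3.2 and 4.3).

For example, take one affected channel out of ten and $r=1$. One test is asymptotically optimal for the mean. For the second moment, there is a model in which every test loses a factor of more than $2000$ under some hypothesis, at every sufficiently small common error level.

The reason for the loss is that, above the threshold, the $q$th moment can be dominated by rare runs in which all affected channels stay uninformative. A test can cut such a run short only by guessing, and each guess is charged to an error probability. In our models the runs that matter differ from one hypothesis to another, so the hypotheses compete for the same false alarm probability.

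Section II states the problem. Section III constructs the models and derives the lower bounds, and Section IV gives the upper bounds. Section V contains examples, and Section VI concludes. Two technical lemmas are proved in the Appendix.

## II. Problem Formulation

We work in the setting of [1]. There are $K$ independent channels. The process $(X_t^k)_{t\in\mathbb N}$ in channel $k$ has law $\mathsf P_0^k$ (noise) or $\mathsf P_1^k$ (signal), and these laws are equivalent on every finite horizon. Let $Z_t^k$ be the LLR of the first $t$ observations, with $Z_0^k=0$, and put $Z_t^A=\sum_{k\in A}Z_t^k$.

Let $\mathcal P$ be a nonempty class of nonempty subsets of $\{1,\dots,K\}$. The hypotheses are indexed by $h\in\{0\}\cup\mathcal P$. Under $\mathsf P_0$ all channels carry noise, and under $\mathsf P_A$ the signal is present exactly in $A$.

A test $\delta=(\tau,d)$ consists of a stopping time $\tau\ge1$ of the observations and a decision $d\in\{0,1\}$, made when $\tau<\infty$ from the data up to time $\tau$. Define
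$$
\mathcal C_{\alpha,\beta}=\Big\{\delta:\ \mathsf P_0(d=1)\le\alpha,\ \max_{A\in\mathcal P}\mathsf P_A(d=0)\le\beta\Big\},\qquad \mathcal C_\alpha=\mathcal C_{\alpha,\alpha}.
$$
As in [1], tests are not randomized unless we say so. A *randomized* test may also use an independent uniform variable. In statements about randomized tests, all infima below are taken over such tests.

**Definition 1.** For $r>0$, let $\mathcal M_r$ be the set of models with constants $I_0^k,I_1^k\in(0,\infty)$ such that, for each $k$,
$$
Z_t^k/t\to I_1^k\ \text{ under }\mathsf P_1^k,\qquad Z_t^k/t\to-I_0^k\ \text{ under }\mathsf P_0^k,
$$
both almost surely and $r$-completely. Here $Y_t\to I$ $r$-completely if $\sum_t t^{r-1}\mathsf P(|Y_t-I|>\varepsilon)<\infty$ for all $\varepsilon>0$.

For $r\ge1$ the almost sure convergence is automatic. Put $I_A=\sum_{k\in A}I_1^k$ and $I_0=\min_{A\in\mathcal P}\sum_{k\in A}I_0^k$.

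The G-SLRT stops when $\max_A Z_t^A$ leaves $(-a,b)$, and decides $d=1$ if the exit is through $b$. The M-SLRT does the same with $\log\sum_Ap_Ae^{Z_t^A}$, for fixed positive weights $p_A$ of sum one. We use two facts from [1].

* **Error control** [1, Secs. IV-A and V-A]. The G-SLRT with $a=|\log\beta|$ and $b=\log(|\mathcal P|/\alpha)$ belongs to $\mathcal C_{\alpha,\beta}$. So does the M-SLRT with $a=|\log\beta|-\min_A\log p_A$ and $b=|\log\alpha|$. We always use these thresholds.
* **Information bound** [1, Sec. III]. Assume the almost sure convergence in Definition 1, and fix $\varepsilon\in(0,1)$. As $\alpha,\beta\to0$, uniformly over $\mathcal C_{\alpha,\beta}$,
$$
\mathsf P_A\Big(\tau>(1-\varepsilon)\frac{|\log\alpha|}{I_A}\Big)\to1,\qquad
\mathsf P_0\Big(\tau>(1-\varepsilon)\frac{|\log\beta|}{I_0}\Big)\to1. \tag{1}
$$

Fix a real $q>0$. Define the optimal moment, the inefficiency of a test, and the best simultaneous inefficiency by
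$$
V_h(\alpha)=\inf_{\delta\in\mathcal C_\alpha}\mathsf E_h[\tau^q],\qquad
R_h(\delta,\alpha)=\frac{\mathsf E_h[\tau^q]}{V_h(\alpha)},\qquad
\Pi(\alpha)=\inf_{\delta\in\mathcal C_\alpha}\max_hR_h(\delta,\alpha).
$$
Section IV shows that $V_h$ is finite in $\mathcal M_r$. If some test is asymptotically optimal for the $q$th moment under all hypotheses, then $\Pi(\alpha)\to1$. Our main object is
$$
\Pi^*=\sup_{\mathcal M_r}\ \liminf_{\alpha\to0}\Pi(\alpha),
$$
the largest loss that a model can impose on all tests at all sufficiently small error levels.

Set $m_A=|A|$, $m_0=\min_{A\in\mathcal P}|A|$, and
$$
\gamma_h=\Big(\frac{q}{rm_h}-1\Big)^+,\qquad \Gamma=\sum_h\gamma_h .
$$
We call $h$ *critical* if $\gamma_h>0$. Let $\mathcal H_q$ be the set of critical hypotheses and $M=|\mathcal H_q|$. Then $M=0$ when $q\le rm_0$, and $M\ge2$ otherwise.

Finally, let $\varphi_N$ be the positive root of
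$$
x^{-1}+x^{-2}+\dots+x^{-N}=1 .
$$
Thus $\varphi_1=1$, $\varphi_2$ is the golden ratio, and $\varphi_N$ increases with $N$. The identity $2-\varphi_N=\varphi_N^{-N}$ gives $\varphi_N^N\sim2^N$.

The letter $C$ denotes positive constants that may change from line to line. We write $f\asymp g$ when $f/g$ is bounded away from zero and infinity.

## III. Asymptotic Lower Bounds on the Inefficiency

Throughout this section $q>rm_0$.

### A. Channels with an Initial Outage

Fix $s>r$ such that $sm_h<q$ for every critical $h$, and put $g_h=q/(sm_h)-1$. Then $g_h>0$ for critical $h$ and $g_h<0$ for all other $h$. We use one of two laws for the length $S$ of an outage.

* **Pareto:** $\mathsf P(S\ge t)=t^{-s}$ for $t\in\mathbb N$.
* **Lattice:** $S=\lceil\kappa^J\rceil$, where $\kappa>1$ and $\mathsf P(J\ge j)=\kappa^{-sj}$ for $j=0,1,\dots$

Let $S^{(h)}$ be the minimum of $m_h$ independent copies of $S$. For $t\in\mathbb N\cup\{\infty\}$ put
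$$
F_h(t)=\mathsf P(S^{(h)}\ge t),\qquad
\Phi_h(t)=\mathsf E[(S^{(h)}\wedge t)^q]=\sum_{u=1}^t\big(u^q-(u-1)^q\big)F_h(u).
$$
For both laws,
$$
F_h(t)\asymp t^{-sm_h},\qquad \Phi_h(t)\asymp F_h(t)^{-g_h^+}. \tag{2}
$$

Fix a subset $A^*\in\mathcal P$ of size $m_0$, an integer $\nu\ge g_0+1$, positive constants $c_1,\dots,c_K$, and a small $\eta\in(0,1/4]$. Channel $k$ first draws a state $\Theta_k\in\{\sharp,\flat,\text{clear}\}$ with the following probabilities, the remaining mass going to "clear."

| State | Under $\mathsf P_0^k$ | Under $\mathsf P_1^k$ |
|---|---|---|
| $\sharp$ | $c_k\eta^{\nu+2}$ | $1/2$ |
| $\flat$ (only for $k\in A^*$) | $\eta^{\nu+1}$ | $\eta^{\nu}$ |

A clear channel has outage length $S_k=0$. Otherwise $S_k$ is an independent copy of $S$. We write $S_A=\min_{k\in A}S_k$. The observations take values in $\{0,1,\sharp,\flat\}$ and are generated as follows.

* For $t\le S_k$, the channel emits $\Theta_k$.
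* At time $S_k+j^2$, $j\ge1$, it emits its $j$th bit. Under $\mathsf P_i^k$ the bit is $i$, flipped independently with probability $\eta/(\eta+e^{2j})$.
* At all other times it emits $0$.

The first observation reveals $\Theta_k$ and contributes a bounded term to the LLR. The outage length contributes nothing, and the $j$th bit contributes $\pm(2j+\log(1/\eta))$. The flip probabilities sum to at most $\eta$. Hence, under $\mathsf P_0^k$, a clear channel emits only zeros with probability at least $1-\eta$.

**Lemma 3.1.** *The outage model belongs to $\mathcal M_r$, with $I_0^k=I_1^k=1$. If $\hat\tau$ is the stopping time of the G-SLRT designed for $\mathcal C_\alpha$, then as $\alpha\to0$,*
$$
\mathsf E_A\big[((\hat\tau-S_A)^+)^q\big]=O(|\log\alpha|^q),\qquad
\mathsf E_0\Big[\big((\hat\tau-\max_{A\in\mathcal P}S_A)^+\big)^q\Big]=O(|\log\alpha|^q).
$$

The next lemma reduces a test to a list of deadlines, one for each critical hypothesis, at which it stops waiting for the outage to end. Put
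$$
\mu_A=\prod_{k\in A}(c_k\eta^{\nu+2}),\qquad D_A=2^{-|A|},\qquad \mu_0=D_0=\eta^{(\nu+1)m_0}.
$$

**Lemma 3.2.** *Fix $\varepsilon\in(0,1/2)$ and all parameters except $\eta$. For every sufficiently small $\eta$ there is $\alpha_0>0$ such that the following hold for $\alpha<\alpha_0$.*

*(i) If $h$ is critical and $t\in\mathbb N$ satisfies $\mu_hF_h(t)\le(1-\varepsilon)\alpha$, then*
$$
V_h(\alpha)\le(1+\varepsilon)D_h\Phi_h(t).
$$

*(ii) For every test in $\mathcal C_\alpha$, randomized or not, there are random variables $\sigma_h\in\mathbb N\cup\{\infty\}$, $h\in\mathcal H_q$, such that*
$$
\sum_{h\in\mathcal H_q}\mu_h\,\mathsf E[F_h(\sigma_h)]\le(1+\varepsilon)\alpha,\qquad
\mathsf E_h[\tau^q]\ge(1-\varepsilon)D_h\,\mathsf E[\Phi_h(\sigma_h)].
$$

*(iii) If the test is not randomized, each $\sigma_h$ takes some single value with probability at least $1-\varepsilon$.*

Both lemmas are proved in the Appendix.

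### B. A Kraft-Type Inequality

Pareto outages force a constraint on the inefficiencies that has the form of Kraft's inequality for codeword lengths.

**Theorem 3.1.** *Let $\mathcal P$ be arbitrary, $q>rm_0$, and $\varepsilon_0>0$. There is a model in $\mathcal M_r$ such that, for all sufficiently small $\alpha$, every $\delta\in\mathcal C_\alpha$ satisfies*
$$
\sum_{h\in\mathcal H_q}R_h(\delta,\alpha)^{-1/\gamma_h}\le1+\varepsilon_0. \tag{3}
$$
*The same holds for randomized tests.*

*Proof.* Choose $s$ so close to $r$ that $y^{g_h/\gamma_h}\le y+\varepsilon_0/(2M)$ for all $y\in[0,1]$ and all critical $h$. Since $R_h\ge1$, it suffices to show that $\sum_{h\in\mathcal H_q}R_h^{-1/g_h}\le1+\varepsilon_0/2$.

Use the Pareto law with all $c_k=1$, and apply Lemma 3.2. Here $\Phi_h(t)\sim C_hF_h(t)^{-g_h}$, with $C_h=q/(q-sm_h)$. Taking the smallest admissible $t$ in part (i) gives
$$
V_h(\alpha)\le(1+\varepsilon+o(1))\,D_hC_h\Big(\frac{\mu_h}{(1-\varepsilon)\alpha}\Big)^{g_h}.
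$$
Given a test, put $x_h=\mu_h\mathsf E[F_h(\sigma_h)]$, so that $\sum_hx_h\le(1+\varepsilon)\alpha$. We have $\Phi_h(t)\ge(1-\varepsilon)C_hF_h(t)^{-g_h}-C$ for all $t\le\infty$. Part (ii) and Jensen's inequality therefore give, uniformly over tests,
$$
\mathsf E_h[\tau^q]\ge\big((1-\varepsilon)^2-o(1)\big)D_hC_h(\mu_h/x_h)^{g_h},
$$
where both sides are infinite if $x_h=0$. Hence $R_h^{-1/g_h}\le(1+O(\varepsilon))x_h/\alpha$ for small $\alpha$. Summing over $h$ proves the claim if $\varepsilon$ is small enough. ∎

**Remark 3.1.** Both $0$ and $A^*$ are critical, with the same exponent $\gamma_0$. Thus (3) gives $\Pi(\alpha)\ge(2/(1+\varepsilon_0))^{\gamma_0}$, and for $\varepsilon_0<1$ no test is asymptotically optimal. The proof of Lemma 3.1 shows that the normalized LLRs even converge $r$-quickly. The obstruction therefore also applies under the assumptions of [4] and [5].

### C. An Exponential Lower Bound

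With lattice outages, a good deadline for one hypothesis is affordable only above certain geometrically spaced error levels. Staggering these levels across the hypotheses makes the loss much larger. Cyclic geometric arrangements of this kind are familiar from ray searching and contract scheduling [10], [11].

**Theorem 3.2.** *Let $A_1,\dots,A_n\in\mathcal P$ have a common size $m<q/r$. Suppose that there are real numbers $\xi_1,\dots,\xi_K$ with*
$$
\sum_{k\in A_i}\xi_k=i,\qquad 1\le i\le n. \tag{4}
$$
*Put $\gamma=q/(rm)-1$. Let $N=n+1$ if $m=m_0$, and $N=n$ otherwise. Then*
$$
\Pi^*\ge\varphi_N^{N\gamma}.
$$
*For randomized tests, $\Pi^*\ge\varphi_N^{N\gamma}/\big(e(N\gamma+1)\big)$.*

*Proof.* The case $N=1$ is trivial, so let $N\ge2$. Let $\mathcal G$ consist of $A_1,\dots,A_n$, together with $0$ if $m=m_0$. These $N$ hypotheses share the same $F_h$, $\Phi_h$ and $g_h$, which we denote by $F$, $\Phi$ and $g$. Fix $z\in(1,\varphi_N)$, and take $\varepsilon$ so small that
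$$
\theta:=\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac z{\varphi_N}<1-\varepsilon .
$$

Put $\lambda=z^N$, and use the lattice law with $\kappa=\lambda^{1/(sm)}$ and $c_k=z^{-\xi_k}$. Let $\eta$ be an integer power of $\lambda^{-1/m}$ that is small enough for Lemma 3.2. By (4), $\mu_{A_i}\in z^{-i}\lambda^{\mathbb Z}$. If $m=m_0$, then also $\mu_0\in\lambda^{\mathbb Z}$. Hence the sets $\mu_h\lambda^{\mathbb Z}$, $h\in\mathcal G$, partition $z^{\mathbb Z}$.

Let $t_j=\lceil\kappa^{j-1}\rceil+1$. For large $j$,
$$
F(t_j)=\lambda^{-j},\qquad F(t)\ge\lambda^{-j}\ \text{ for all }t<t_{j+1}. \tag{5}
$$
Since $\kappa^q/\lambda=\lambda^g>1$, we also have
$$
\Phi(t_j)=(1-\lambda^{-1})\sum_{i=0}^{j-1}\lambda^{-i}\lceil\kappa^i\rceil^q+\lambda^{-j}t_j^q\sim C\lambda^{gj}. \tag{6}
$$

Let $\alpha$ be small. For $h\in\mathcal G$, let $j(h)$ be the least $j$ with $\mu_h\lambda^{-j}\le(1-\varepsilon)\alpha$, and put $y_h=\mu_h\lambda^{-j(h)}$. By Lemma 3.2(i),
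$$
V_h(\alpha)\le(1+\varepsilon)D_h\Phi(t_{j(h)}). \tag{7}
$$
The numbers $y_h$ are the $N$ largest integer powers of $z$ that do not exceed $(1-\varepsilon)\alpha$. Since $z^{-i}\ge(\varphi_N/z)\varphi_N^{-i}$ for $i\ge1$,
$$
\sum_{h\in\mathcal G}y_h>(1-\varepsilon)\alpha\sum_{i=1}^Nz^{-i}\ge(1-\varepsilon)\alpha\,\frac{\varphi_N}z=\frac{(1+\varepsilon)\alpha}{\theta}. \tag{8}
$$

Now take any test in $\mathcal C_\alpha$. By (8) and Lemma 3.2(ii), some $h\in\mathcal G$ satisfies $\mathsf E[F(\sigma_h)]\le\theta\lambda^{-j(h)}$. For this $h$, (5) and Markov's inequality give
$$
\mathsf P(\sigma_h<t_{j(h)+1})\le\theta. \tag{9}
$$

Suppose that the test is not randomized. Then $\sigma_h$ takes one value with probability at least $1-\varepsilon>\theta$, and by (9) this value is at least $t_{j(h)+1}$. Lemma 3.2(ii), (7) and (6) yield
$$
R_h\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\cdot\frac{\Phi(t_{j(h)+1})}{\Phi(t_{j(h)})}
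=\frac{(1-\varepsilon)^2}{1+\varepsilon}\,z^{Ng}+o(1),
$$
uniformly over tests. Thus $\Pi^*\ge(1-\varepsilon)^2z^{Ng}/(1+\varepsilon)$. Letting $\varepsilon\downarrow0$, $s\downarrow r$ and $z\uparrow\varphi_N$ proves the first claim.

For a randomized test, (9) gives the same bound with one factor $1-\varepsilon$ replaced by $1-\theta$. Letting $\varepsilon\downarrow0$ and $s\downarrow r$, we obtain
$$
\Pi^*\ge(1-z/\varphi_N)\,z^{N\gamma},\qquad 1<z<\varphi_N .
$$
This inequality is trivially true for $0<z\le1$ as well. The choice $z=\varphi_N\,N\gamma/(N\gamma+1)$ proves the second claim. ∎

**Remark 3.2.** For non-randomized tests, replacing $\liminf$ by $\limsup$ would make $\Pi^*$ infinite whenever $q>rm_0$. To see this, take $n=1$, $A_1=A^*$ and any $z>1$, and let $(1-\varepsilon)\alpha$ run through powers of $z$. The sum in (8) then equals $(1-\varepsilon)(1+1/z)\alpha$. The argument applies with $\theta=(1+\varepsilon)/[(1-\varepsilon)(1+1/z)]$ and gives a loss close to $z^{2g}$.

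## IV. Tests That Attain the Bounds

In this section the model is an arbitrary member of $\mathcal M_r$. All upper bounds also hold for randomized tests, because attaching an independent uniform variable to the first observation leaves the LLRs unchanged.

### A. Asymptotic Optimality up to the Threshold

The LLR of a subset can lag only if all of its channels lag or one of them moves far in the wrong direction. The second event is exponentially unlikely, so the convergence orders of the channels add up. A similar gain from the minimum of independent passage times is classical in first-passage percolation [9].

**Lemma 4.1.** *There is $c>0$ such that, for every $A\in\mathcal P$, the function*
$$
f_A(t)=\mathsf P_A(Z_t^A\le ct)+\mathsf P_0(Z_t^A\ge-ct)
$$
*satisfies $f_A(t)=O(t^{-r|A|})$ and $\sum_tt^{r|A|-1}f_A(t)<\infty$.*

*Proof.* Let $I=\min_{i,k}I_i^k$ and $\pi_k(t)=\mathsf P_1^k(Z_t^k\le It/8)$. By $r$-complete convergence, $\sum_tt^{r-1}\pi_k(t)<\infty$.

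For $0\le u\le t$, the variable $\exp(Z_u^k-Z_t^k)$ has mean one under $\mathsf P_1^k$, so
$$
\mathsf P_1^k(Z_t^k-Z_u^k\le-x)\le e^{-x}. \tag{10}
$$
Hence, for every integer $u\in[t/2,t]$,
$$
\pi_k(t)\le\mathsf P_1^k(Z_u^k\le Iu/2)+e^{-It/8}.
$$
Averaging over these $u$ gives
$$
\pi_k(t)\le Ct^{-r}\sum_{u\ge1}u^{r-1}\mathsf P_1^k(Z_u^k\le Iu/2)+e^{-It/8}=O(t^{-r}).
$$

Put $c=I/16$. If one channel of $A$ has $Z_t^k>It/8$ and all of them have $Z_t^k>-ct/K$, then $Z_t^A>ct$. By independence and (10),
$$
\mathsf P_A(Z_t^A\le ct)\le\prod_{k\in A}\pi_k(t)+Ke^{-ct/K}.
$$
Bounding all factors by $O(t^{-r})$ gives the first assertion for this probability. Bounding all but one gives the second. The same argument applies to $-Z^k$ under $\mathsf P_0$. ∎

**Theorem 4.1.** *Let the model belong to $\mathcal M_r$, and let $\hat\tau$ be the stopping time of the G-SLRT or the M-SLRT. As $\alpha,\beta\to0$,*
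$$
\mathsf E_A[\hat\tau^q]\sim\Big(\frac{|\log\alpha|}{I_A}\Big)^q\sim\inf_{\mathcal C_{\alpha,\beta}}\mathsf E_A[\tau^q]\qquad\text{for }A\in\mathcal P,\ \ 0<q\le r|A|,
$$
$$
\mathsf E_0[\hat\tau^q]\sim\Big(\frac{|\log\beta|}{I_0}\Big)^q\sim\inf_{\mathcal C_{\alpha,\beta}}\mathsf E_0[\tau^q]\qquad\text{for }0<q\le rm_0 .
$$
*In particular, $\Pi^*=1$ when $q\le rm_0$.*

*Proof.* The lower bounds follow from (1). For a suitable constant $C$, put $b'=|\log\alpha|+C$ and $a'=|\log\beta|+C$. Both tests stop no later than each of
$$
T_A=\inf\{t:Z_t^A\ge b'\},\qquad T_0=\inf\{t:\max_{A\in\mathcal P}Z_t^A\le-a'\}.
$$
By the strong law, $T_A/b'\to1/I_A$ almost surely under $\mathsf P_A$. Let $n=\lceil b'/c\rceil$. For $t\ge n$ we have $\mathsf P_A(T_A>t)\le f_A(t)$, and therefore
$$
\mathsf E_A[T_A^q]\le\mathsf E_A[(T_A\wedge n)^q]+C\sum_{t\ge n}t^{q-1}f_A(t).
$$
By bounded convergence, the first term is at most $(1+o(1))(b'/I_A)^q$. By Lemma 4.1, the second is bounded when $q\le r|A|$.

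Under $\mathsf P_0$ we have $T_0/a'\to1/I_0$ almost surely, and $\mathsf P_0(T_0>t)\le\sum_Af_A(t)$ for $t\ge a'/c$. The same argument applies when $q\le rm_0$. ∎

**Remark 4.1.** The range $q\le r$, for integer $q$ and $r$, is the result of [1].

### B. Truncating and Combining Tests

From now on $q>rm_0$. We first bound the growth of the optimal moments.

**Lemma 4.2.** *For every critical $h$, $V_h(\alpha)\le C\alpha^{-\gamma_h}$ on $(0,1)$.*

*Proof.* Since $V_h$ is nonincreasing, it suffices to consider small $\alpha$. For every hypothesis put $n_h=\lceil C_1\alpha^{-1/(rm_h)}\rceil$. By Lemma 4.1, we can choose $C_1$ so that $\sum_Af_A(n_0)\le\alpha/4$ and $f_A(n_A)\le\alpha/4$ for every $A$.

Run the G-SLRT designed for $\mathcal C_{\alpha/2}$, with stopping time $\hat\tau$. If it has not stopped by time $n_0$, stop with $d=1$. When $h=A$, also stop with $d=1$ at time $n_A$ if $Z_{n_A}^A\ge-cn_A$. Each added rule raises the false alarm probability by at most $\alpha/4$, and neither raises the probability of a miss. So the test belongs to $\mathcal C_\alpha$.

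The tail bounds in the proof of Theorem 4.1 give
$$
\mathsf E_h[(\hat\tau\wedge n_h)^q]\le O(|\log\alpha|^q)+C\sum_{t\le n_h}t^{q-1-rm_h}=O(\alpha^{-\gamma_h}).
$$
This settles $h=0$. For $h=A$, the test continues beyond $n_A$ with $\mathsf P_A$-probability at most $\mathsf P_A(Z_{n_A}^A<-cn_A)\le e^{-cn_A}$. This event adds at most $n_0^qe^{-cn_A}=o(1)$ to the moment. ∎

**Lemma 4.3.** *Fix $\varepsilon\in(0,1)$, and let $x_h>0$, $h\in\mathcal H_q$, satisfy $\sum_hx_h\le(1-\varepsilon)\alpha$. There is a test in $\mathcal C_\alpha$ with*
$$
\mathsf E_h[\tau^q]\le(1+\alpha)V_h(x_h)\quad\text{for all }h\in\mathcal H_q,
$$
*and with $R_h\le1+o(1)$ as $\alpha\to0$ for all other $h$, uniformly in the choice of the $x_h$.*

*Proof.* For each critical $h$, choose a test in $\mathcal C_{x_h}$ whose $q$th moment under $\mathsf P_h$ is at most $(1+\alpha)V_h(x_h)$. Run these tests in parallel with the G-SLRT designed for $\mathcal C_{\varepsilon\alpha}$. Adopt the decision of the first one to stop, breaking ties in a fixed order. By the union bound, the resulting test belongs to $\mathcal C_\alpha$. It stops no later than any of its components, so Theorem 4.1 covers the non-critical hypotheses. ∎

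### C. Sharpness of the Lower Bounds

A fixed division of the error level attains, on average, any inefficiencies that satisfy the Kraft inequality strictly.

**Theorem 4.2.** *Let $q>rm_0$, and let $\rho_h>1$ satisfy $\sum_{h\in\mathcal H_q}\rho_h^{-1/\gamma_h}<1$. In every model in $\mathcal M_r$ there are tests $\delta_\alpha\in\mathcal C_\alpha$ such that $R_h(\delta_\alpha,\alpha)\to1$ for non-critical $h$, and*
$$
\limsup_{T\to\infty}\frac1T\int_1^T\log R_h(\delta_{e^{-u}},e^{-u})\,du\le\log\rho_h\qquad\text{for }h\in\mathcal H_q. \tag{11}
$$
*(If the integrand is not measurable, the integral is an upper integral.)*

*Proof.* Apply Lemma 4.3 with $x_h=\rho_h^{-1/\gamma_h}\alpha$. Fix a critical $h$, and put $\Delta=(\log\rho_h)/\gamma_h$ and $\psi(u)=\log V_h(e^{-u})$. The function $\psi$ is nondecreasing, and $0\le\psi(u)\le\gamma_hu+C$ by Lemma 4.2. The integrand in (11) is at most $e^{-u}+\psi(u+\Delta)-\psi(u)$. Hence the integral is at most
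$$
1+\int_T^{T+\Delta}\psi(u)\,du\le T\log\rho_h+O(1).\qquad∎
$$

**Remark 4.2.** Conversely, suppose that (11) can be achieved in every model. Averaging (3) and using the convexity of $x\mapsto e^{-x/\gamma_h}$ gives $\sum_h\rho_h^{-1/\gamma_h}\le1$. So the region of guaranteed average inefficiencies is determined up to its boundary, for every class $\mathcal P$.

We can now prove the main result.

**Theorem 4.3.** *Let $q>rm_0$. For every class $\mathcal P$,*
$$
1<\varphi_2^{2\gamma_0}\le\Pi^*\le\varphi_M^{\Gamma}<2^\Gamma .
$$
*If all critical subsets have size $m_0$ and their indicator vectors are linearly independent, then*
$$
\Pi^*=\varphi_M^{\Gamma}=\varphi_M^{\,M\,(q/(rm_0)-1)}. \tag{12}
$$
*Under the same condition, the value of $\Pi^*$ for randomized tests lies between $\varphi_M^\Gamma/(e(\Gamma+1))$ and $\varphi_M^\Gamma$.*

*Proof.* The general lower bound is Theorem 3.2 with $n=1$ and $A_1=A^*$. Under the additional condition, (4) is solvable for the $M-1$ critical subsets, so Theorem 3.2 applies with $N=M$ and $N\gamma=\Gamma$. It remains to prove that $\liminf_{\alpha\to0}\Pi(\alpha)\le\varphi_M^\Gamma$ in every model.

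Fix $\rho>\varphi_M^\Gamma$ and put $\zeta=\rho^{1/\Gamma}$. Since $\zeta>\varphi_M$, there is $\varepsilon>0$ with
$$
\zeta^{-1}+\dots+\zeta^{-M}<1-\varepsilon. \tag{13}
$$
Choose $j_0\ge1$ such that $V_h(1/2)\le\rho^{j_0}$ for all critical $h$. Define the *knots*
$$
y_{h,j}=\inf\{\alpha\in(0,1):V_h(\alpha)\le\rho^j\},\qquad h\in\mathcal H_q,\quad j\ge j_0 .
$$
They are nonincreasing in $j$. They are positive because $V_h(\alpha)\to\infty$ as $\alpha\to0$, by (1). Lemma 4.2 gives $y_{h,j}\le(C\rho^{-j})^{1/\gamma_h}$.

Arrange all knots, with multiplicity, in one sequence $z_1\ge z_2\ge\cdots$. Counting the knots that are at least $z_n$ gives
$$
n\le C+\frac{\Gamma\log(1/z_n)}{\log\rho},
$$
so the sequence $z_n\zeta^n$ is bounded. We claim that, for infinitely many $n$,
$$
z_{n+1}+\dots+z_{n+M}<(1-\varepsilon)z_n. \tag{14}
$$
Suppose instead that (14) fails for all $n\ge n_1$. Then $B=\sup_{n\ge n_1}z_n\zeta^n\in(0,\infty)$ satisfies $(1-\varepsilon)B\le B\sum_{i=1}^M\zeta^{-i}$, which contradicts (13).

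Take a large $n$ satisfying (14), and choose $\alpha<z_n$ with $z_{n+1}+\dots+z_{n+M}<(1-\varepsilon)\alpha$. In particular, $z_{n+1}<\alpha<z_n$. For each critical $h$, let $j(h)$ be the first index with $y_{h,j(h)}<\alpha$. Since $n$ is large, $j(h)>j_0$. The preceding knot is at least $z_n>\alpha$, so
$$
V_h(\alpha)>\rho^{j(h)-1}.
$$
The $M$ knots $y_{h,j(h)}$ occupy distinct positions after the $n$th, so their sum is less than $(1-\varepsilon)\alpha$. We can therefore choose $x_h>y_{h,j(h)}$ with $\sum_hx_h\le(1-\varepsilon)\alpha$, and then
$$
V_h(x_h)\le\rho^{j(h)}<\rho\,V_h(\alpha).
$$
Lemma 4.3 gives $\Pi(\alpha)\le\rho+o(1)$ along these values of $\alpha$, which tend to zero. Letting $\rho\downarrow\varphi_M^\Gamma$ completes the proof. ∎

## V. Examples

The values in this section refer to non-randomized tests.

### A. One Affected Channel

Let $\mathcal P$ consist of the $K$ singletons. The order $r$ in [1] and [5] cannot be increased, and for $q>r$,
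$$
\Pi^*=\varphi_{K+1}^{(K+1)(q/r-1)}. \tag{15}
$$
This is asymptotic to $2^{(K+1)(q/r-1)}$ as $K\to\infty$. For $r=1$ and $q=2$, the approximate values are as follows.

| $K$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| $\Pi^*$ | 2.62 | 6.22 | 29.4 | $2.04\cdot10^3$ |

The case $K=1$ is Wald's problem of two simple hypotheses, where the entry is the square of the golden ratio.

Taking $q=1$ and letting $r\downarrow0$ makes (15) arbitrarily large. Thus the strong law alone guarantees no bound on the inefficiency of the best test, even for the expected sample size.

### B. An Extended Target with Unknown Location

Let the channels be cells of a grid, and let $\mathcal P$ consist of $n$ distinct translates, without wraparound, of a pattern of $m$ cells. Different translates have different lexicographically first cells, so their indicator vectors are linearly independent. The tests of [1] are therefore optimal for all $q\le rm$, and
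$$
\Pi^*=\varphi_{n+1}^{(n+1)(q/(rm)-1)}\qquad\text{for }q>rm .
$$

### C. Unstructured Subsets

Suppose that $\mathcal P$ contains all subsets of some size $m\le K$ with $m<q/r$. Put $L=\lfloor K/m\rfloor$ and form $m$ disjoint groups of $L$ channels. Give channel $u\in\{0,\dots,L-1\}$ of group $i\in\{0,\dots,m-1\}$ the label $\xi=uL^i+1/m$. The subsets that contain one channel from each group have label sums $1,\dots,L^m$. Hence Theorem 3.2 applies with $n=L^m$.

Combining this with $\Pi^*<2^\Gamma$ gives the following orders of growth as $K\to\infty$, with the other parameters fixed.

* If exactly $m$ channels are affected and $q>rm$, then $\log\Pi^*\asymp K^m$.
* If every nonempty subset is possible and $q>r$, then $\log\Pi^*\asymp K^m$, where $m$ is the largest integer strictly below $q/r$.

In the second case, if $r<q\le2r$, the only critical subsets are the singletons. Formula (15) then holds exactly for every $K$.

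## VI. Conclusion and Remarks

Under $r$-complete convergence of the local LLRs, an asymptotically optimal test is guaranteed for the moments of order at most $rm_0$, and for no higher order. Up to this threshold the tests of [1] suffice. Beyond it the hypotheses may compete for the error probability, and the resulting loss can be exponential in their number.

The quantitative results concern equal error levels, with $K$ fixed while the level tends to zero. The extremal models are nonstationary and are designed to be difficult. Models whose LLRs converge $r$-completely for every $r$ incur no loss.

We have not found the exact value of $\Pi^*$ for randomized tests, or for general classes outside the scope of (12). We also do not know whether stationary models can approach (12).

## Appendix

**Proof of Lemma 3.1.** Let $L_k$ be the index of the last flipped bit in channel $k$, or $0$ if there is none. It has a geometrically decaying tail. By time $t$ the channel has emitted $\lfloor\sqrt{(t-S_k)^+}\rfloor$ bits. The magnitudes $2j+\log(1/\eta)$ of their LLRs add up to $t$, with an error of at most $S_k+C\sqrt t$. Flips change the sum by at most $CL_k^2$. Hence
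$$
|\pm Z_t^k-t|\le C(S_k+L_k^2+\sqrt t),
$$
with the plus sign under $\mathsf P_1^k$ and the minus sign under $\mathsf P_0^k$.

The last time at which $|\pm Z_t^k/t-1|>\varepsilon$ is therefore at most $C_\varepsilon(1+S_k+L_k^2)$. It has a finite $r$th moment because $s>r$. This is $r$-quick convergence, which implies both almost sure and $r$-complete convergence.

For the second assertion, let $\ell_j$ be the LLR of the $j$th bit and $p$ its flip probability. Since $\eta\le1/4$,
$$
\mathsf E_1^k[e^{-\ell_j/2}]=\mathsf E_0^k[e^{\ell_j/2}]=2\sqrt{p(1-p)}\le e^{-j}.
$$
Condition on all states and outage lengths. At time $S_A+u$, $u\ge1$, some channel in $A$ has emitted $J=\lfloor\sqrt u\rfloor$ bits. The conditional $\mathsf P_A$-mean of $\exp(-Z_{S_A+u}^A/2)$ is therefore at most $Ce^{-J(J+1)/2}\le Ce^{-u/4}$. By Markov's inequality,
$$
\mathsf P_A(\hat\tau>S_A+u)\le Ce^{b/2-u/4}.
$$
The same argument with a union bound over $A\in\mathcal P$ gives
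$$
\mathsf P_0\big(\hat\tau>\max_AS_A+u\big)\le Ce^{a/2-u/4}.
$$
Since $a,b=O(|\log\alpha|)$, both moment bounds follow. ∎

**Proof of Lemma 3.2.** For $h=A$ put $A(h)=A$ and $\omega_h=\sharp$. For $h=0$ put $A(h)=A^*$ and $\omega_h=\flat$. In this proof the constants $C$ do not depend on $\eta$, $\alpha$ or $t$. The symbols $O$ and $o$ refer to $\alpha\to0$ with $\eta$ fixed.

*(i)* A *pattern* is an event $B=\{\Theta_k=\theta_k\text{ for all }k\in A\}$ of positive probability, where $A\in\mathcal P$ and each $\theta_k\in\{\sharp,\flat\}$. We call $A=A_B$ its support. There are at most $3^K$ patterns.

The *principal* pattern has support $A(h)$ and all symbols equal to $\omega_h$. Its probability is $\mu_h$ under $\mathsf P_0$ and $D_h$ under $\mathsf P_h$. Give it the deadline $t_B=t$. Give every other pattern the smallest deadline $t_B$ with
$$
\mathsf P_0(B)F_{A_B}(t_B)\le\frac{\varepsilon\alpha}{2\cdot3^K}.
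$$

Run the G-SLRT designed for $\mathcal C_{\varepsilon\alpha/2}$, with stopping time $\hat\tau$. In addition, stop with $d=1$ at time $t_B$ if $B$ occurs and $S_{A_B}\ge t_B$. This event is observable at time $t_B$. The false alarm probability is at most $\varepsilon\alpha/2+(1-\varepsilon)\alpha+\varepsilon\alpha/2=\alpha$, and no misses are added. So the test belongs to $\mathcal C_\alpha$.

Put $U_A=S_A\wedge t_B$ if a pattern $B$ with support $A$ occurs, and $U_A=0$ otherwise. For every $A\in\mathcal P$,
$$
\tau\le U_A+(\hat\tau-S_A)^+ .
$$
If $h\ne0$, use this with $A=h$. If $h=0$, use it with a subset $A$ that maximizes $S_A$. Lemma 3.1 and the inequality $(x+y)^q\le(1+\varepsilon/2)x^q+Cy^q$ give
$$
\mathsf E_h[\tau^q]\le(1+\varepsilon/2)\sum_B\mathsf P_h(B)\Phi_{A_B}(t_B)+O(|\log\alpha|^q). \tag{A.1}
$$
The sum runs over all patterns if $h=0$, and over the patterns with support $h$ otherwise.

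By (2), the principal term satisfies
$$
D_h\Phi_h(t)\ge C^{-1}D_h(\mu_h/\alpha)^{g_h}.
$$
A pattern with $|A_B|>m_h$ contributes $O(\alpha^{-g_{A_B}^+})=o(\alpha^{-g_h})$. The logarithmic term in (A.1) is also $o(\alpha^{-g_h})$.

Consider a non-principal pattern in the sum with $|A_B|=m_h$. By (2) and the minimality of $t_B$, for small $\alpha$ the ratio of its term to the principal term is at most
$$
C\,\frac{\mathsf P_h(B)}{D_h}\Big(\frac{\mathsf P_0(B)}{\mu_h}\Big)^{g_h}. \tag{A.2}
$$

* If $h=0$, the pattern contains a $\sharp$, because $\flat$ occurs only in $A^*$. Then $\mathsf P_0(B)\le C\eta\mu_0$, and (A.2) is at most $C\eta$.
* If $h\ne0$, the pattern contains $j\ge1$ symbols $\flat$. Then $\mathsf P_h(B)/D_h=(2\eta^\nu)^j$ and $\mathsf P_0(B)/\mu_h\le C\eta^{-j}$. Since $\nu\ge g_0+1\ge g_h+1$, (A.2) is again at most $C\eta$.

Taking first $\eta$ and then $\alpha$ small, we find that (A.1) is at most $(1+\varepsilon)D_h\Phi_h(t)$, uniformly over the admissible $t$.

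*(ii)* For critical $h$, let $G_h$ be the event that all channels in $A(h)$ have state $\omega_h$ and all other channels are clear. These events are disjoint and are determined at time $1$. We have
$$
\mathsf P_0(G_h)=\mu_h\chi_h,\qquad\mathsf P_h(G_h)=D_h\chi_h,\qquad
\chi_h=\prod_{k\notin A(h)}\mathsf P_0^k(\Theta_k=\text{clear}),
$$
and $\chi_h\to1$ as $\eta\to0$.

Modify the observed path by replacing each channel in $A(h)$ with the constant sequence $\omega_h,\omega_h,\dots$ Let $\sigma_h$ be the value of $\tau$ on the modified path. It depends only on the channels outside $A(h)$ and on the auxiliary variable, if there is one.

Conditionally on $G_h$, the variable $\sigma_h$ is independent of $S_{A(h)}$, and this pair has the same law under $\mathsf P_0$ and $\mathsf P_h$. The expectations involving $\sigma_h$ in the lemma refer to this conditional law.

On $G_h$ the observed and modified paths agree up to time $S_{A(h)}$. Therefore $\tau\ge\sigma_h\wedge S_{A(h)}$, and $\tau\le S_{A(h)}$ exactly when $\sigma_h\le S_{A(h)}$. It follows that
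$$
\mathsf E_h[\tau^q]\ge D_h\chi_h\,\mathsf E[\Phi_h(\sigma_h)],\qquad
\mathsf P_0(G_h,\ \tau\le S_{A(h)})=\mu_h\chi_h\,\mathsf E[F_h(\sigma_h)].
$$

On $G_h\cap\{\tau\le S_{A(h)}\}$, the channels in $A(h)$ have emitted no bits. For small $\eta$, each of their states has likelihood ratio at least $1/\eta$, so $\exp(Z_\tau^{A(h)})\ge1/\eta$. Wald's likelihood ratio identity gives
$$
\mathsf P_0(G_h,\ \tau\le S_{A(h)},\ d=0)\le\eta\,\mathsf P_{A(h)}(d=0)\le\eta\alpha .
$$
Summing over the disjoint events $G_h$, we obtain
$$
\sum_{h\in\mathcal H_q}\mu_h\chi_h\,\mathsf E[F_h(\sigma_h)]\le\mathsf P_0(d=1)+M\eta\alpha\le(1+M\eta)\alpha .
$$
Both inequalities in (ii) follow for small $\eta$.

*(iii)* Given $G_h$, the channels outside $A(h)$ are clear and carry noise. With probability at least $1-K\eta\ge1-\varepsilon$, they emit only zeros. On this event the modified path is a fixed sequence, so a non-randomized test assigns a fixed value to $\sigma_h$. ∎

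## References

[1] G. Fellouris and A. G. Tartakovsky, "Multichannel sequential detection—Part I: Non-i.i.d. data," arXiv:1601.03379, 2016.

[2] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, pp. 326–339, 1948.

[3] G. Fellouris and A. G. Tartakovsky, "Almost optimal sequential tests of discrete composite hypotheses," *Statistica Sinica*, vol. 23, 2013; arXiv:1204.5291.

[4] T. L. Lai, "Asymptotic optimality of invariant sequential probability ratio tests," *Ann. Statist.*, vol. 9, pp. 318–333, 1981.

[5] A. G. Tartakovsky, X. R. Li, and G. Yaralov, "Sequential detection of targets in multichannel systems," *IEEE Trans. Inf. Theory*, vol. 49, pp. 425–445, 2003.

[6] A. G. Tartakovsky, "Nearly optimum properties of certain multi-decision sequential rules for general non-i.i.d. stochastic models," arXiv:2405.00928, 2024.

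[7] A. G. Tartakovsky, J. Bartroff, C.-D. Fuh, and H. Xing, "Change, dependence, and discovery: Celebrating the work of T. L. Lai," arXiv:2510.20023, 2025.

[8] Y. Mei, "Suboptimal properties of Page's CUSUM and Shiryayev–Roberts procedures in change-point problems with dependent observations," *Statistica Sinica*, vol. 16, pp. 883–897, 2006.

[9] J. T. Cox and R. Durrett, "Some limit theorems for percolation processes with necessary and sufficient conditions," *Ann. Probab.*, vol. 9, pp. 583–603, 1981.

[10] D. S. Bernstein, L. Finkelstein, and S. Zilberstein, "Contract algorithms and robots on rays: Unifying two scheduling problems," in *Proc. IJCAI*, 2003.

[11] A. López-Ortiz, S. Angelopoulos, and A. M. Hamel, "Optimal scheduling of contract algorithms for anytime problem-solving," *J. Artif. Intell. Res.*, vol. 51, pp. 533–554, 2014.
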